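# Sharp Pointwise Error Bounds for Least-Squares Progressive Iterative Approximation with Singular Iterative Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Zhang proved that least-squares progressive iterative approximation (LSPIA) converges for singular fitting systems. We bound its error at each data point, with constants independent of the size, rank and spectrum of the system. Consider $d$-variate tensor-product B-splines of fixed degree $p$, with at most $N$ data parameters per knot cell. At every data parameter, the $k$th iterate differs from the least-squares fit by at most $C\sqrt N\,k^{(d-2)/4}$ times the largest initial control point error. This order is attained for $N\ge(p+1)^d$ and large $k$, and it improves when few nonempty cells are poorly sampled. For fixed $N\ge (p+1)^d$, logarithmic means of the iterates converge uniformly for patches at the rate $(\log k)^{-1/2}$, which no equally local method can improve. For solids, no such method converges uniformly.

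## 1. Introduction

Data sets in geometric modeling often have holes or thinly sampled regions, and their least-squares fitting systems may then be singular. LSPIA [1, 2] solves such systems by moving each control point according to the residuals near it. Lin, Cao and Zhang [3] proved that it converges in the singular case. Their theorem gives no rate.

A rate is most useful if it holds at every data point, because tolerances are prescribed pointwise. It should not deteriorate as the model grows. It should also be independent of the smallest nonzero eigenvalue, which one data point at the edge of a hole can make arbitrarily small. In this paper, we determine which rates of this kind are possible.

LSPIA is a gradient descent method [4]. With the weights of Ref. [3], it has the form of the SART iteration, whose convergence was proved by Jiang and Wang [5]. Huang and Wang [6] added a memory term and obtained the convergence factor $(\sigma_1-\sigma_r)/(\sigma_1+\sigma_r)$, where $\sigma_1$ and $\sigma_r$ are the extreme nonzero singular values. Wu and Liu [7] used Chebyshev step sizes and obtained an $O(k^{-2})$ Euclidean bound for the residual of the singular normal equation. The classical eigenvalue-free estimate for the Landweber iteration [8, Ch. 6] is also Euclidean. At a single data point it gives $O(\sqrt{m/k})$, where $m+1$ is the total number of data points. Lower bounds for computing single entries of a solution, in terms of the condition number, appear in Ref. [9]. We know of no earlier pointwise estimate for LSPIA that is independent of both size and spectrum.

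Our first estimate (Theorem 1) holds for every nonnegative partition of unity, and it implies the convergence theorem of Ref. [3]. For tensor-product B-splines of degree $p\ge1$, with at most $N$ data parameters per knot cell, Theorems 2–5 give the following exact orders.

| | LSPIA | Best equally local method |
|---|---|---|
| curves ($d=1$) | $k^{-1/4}$ | $k^{-1/2}$ |
| patches ($d=2$) | $1$ | $(\log k)^{-1/2}$ |
| solids ($d=3$) | $k^{1/4}$ | $1$ |

The entries are worst-case distances from the least-squares fit at a data parameter after $k$ steps, divided by the largest initial control point error. Here $N\ge(p+1)^d$ is fixed, $k$ is large, and the worst problem depends on $k$. For densely gridded data with a bounded number of convex holes, the upper bound for LSPIA improves by one dimension (Remark 2).

The upper bounds adapt the integral maximum principle for random walks [10] to the LSPIA matrix, which has entries of both signs. They also use exponential weights in the manner of Agmon [11]. The lower bounds use Euler splines [12], the ground state substitution, and the method of averaging over paths from electrical network theory [13].

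Section 2 recalls the iterative format and proves the upper bounds. Section 3 constructs the examples that attain them. Section 4 gives the conclusions.

## 2. The iterative format and its pointwise convergence analysis

Let data points $Q_j$ with parameters $t_j$, $j=0,\dots,m$, be fitted by
$$P(t)=\sum_iP_iB_i(t),\qquad B_i\ge0,\qquad \sum_iB_i=1 .$$
The coordinates are treated separately, so we take $P_i$ and $Q_j$ to be real numbers. Parameters may be repeated. Put
$$A=(a_{ji})=(B_i(t_j)),\qquad w_i=\sum_ja_{ji},\qquad \Lambda=\operatorname{diag}(1/w_i).$$
Control points with $w_i=0$ affect no fitted value and are omitted. The LSPIA format of Ref. [3] is
$$P^{(k+1)}=P^{(k)}+\Lambda A^T(Q-AP^{(k)}).\tag{1}$$

Let $P^*$ be any solution of $A^TAP=A^TQ$, and write $M=\Lambda A^TA$. Define
$$e^{(k)}=P^{(k)}-P^*=(I-M)^ke^{(0)},\qquad r^{(k)}=Ae^{(k)},\qquad E=\|e^{(0)}\|_\infty .$$
Thus $r_j^{(k)}=P^{(k)}(t_j)-P^*(t_j)$, and this number does not depend on the choice of $P^*$. Nothing is assumed about the rank of $A$ or the solvability of $AP=Q$.

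Form a bipartite graph on the control indices and the data indices, joining $i$ to $j$ when $a_{ji}>0$. Denote the symmetric edge weights by $a_{xy}$, and put $w_x=1$ at data vertices. Then $w_x=\sum_ya_{xy}$ at every vertex. For a positive weight $\psi$, define
$$(Tf)_x=\frac1{w_x}\sum_ya_{xy}f_y,\qquad \langle f,g\rangle_\psi=\sum_xw_x\psi_xf_xg_x,\qquad \|f\|_\psi^2=\langle f,f\rangle_\psi .$$
We drop the subscript when $\psi=1$. For that inner product, $T$ is a self-adjoint contraction.

Control vectors and data vectors are extended by zero to all vertices. The operator $T$ acts as $A$ on the former and as $\Lambda A^T$ on the latter. Hence $T^2=M$ on control vectors, and the eigenvalues of $M$ lie in $[0,1]$.

The analysis rests on two lemmas.

**Lemma 1.** *Suppose that $|\log\psi_x-\log\psi_y|\le\theta_x\le1/7$ whenever $x$ and $y$ are adjacent. Then, for every $f$,*
$$\|(I-T^2)f\|_\psi^2+\tfrac12\|Tf\|_\psi^2\le\|f\|_\psi^2+4\|\theta f\|_\psi^2 .$$

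**Proof:** Let $g=Tf$. For adjacent vertices,
$$|\psi_x-\psi_y|\le2\sinh(\theta_x/2)\sqrt{\psi_x\psi_y}\le1.1\,\theta_x\sqrt{\psi_x\psi_y}.$$
So the Cauchy–Schwarz inequality gives
$$\bigl|\langle f,Tg\rangle_\psi-\|g\|_\psi^2\bigr|=\Bigl|\sum_{x,y}a_{xy}(\psi_x-\psi_y)f_xg_y\Bigr|\le1.1\,\|\theta f\|_\psi\|g\|_\psi .$$
By Jensen's inequality and $\exp(1/7)\le7/6$,
$$\|Tg\|_\psi^2\le\sum_{x,y}a_{xy}\psi_xg_y^2\le\tfrac76\|g\|_\psi^2 .$$
Therefore,
$$\|f-Tg\|_\psi^2\le\|f\|_\psi^2-\tfrac56\|g\|_\psi^2+2.2\,\|\theta f\|_\psi\|g\|_\psi .$$
The last term is at most $\frac13\|g\|_\psi^2+4\|\theta f\|_\psi^2$. $\Box$

Fix a nonempty set $J$ of data indices and a unit vector $y$ supported on $J$. Let $\rho_x$ be one plus the graph distance from $x$ to $J$. Define
$$g_l=\exp\frac{\rho^2}{50(l+1)},\qquad v^{(l)}=T(I-T^2)^ly,\qquad \alpha_l=\|v^{(l)}\|^2_{g_{l+1}} .$$
Each $v^{(l)}$ is a control vector. It vanishes on the components of the graph that miss $J$, and these components are left out of all sums involving $\rho$.

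**Lemma 2.** *The sequence $\alpha_l$ is nonincreasing, and $\sum_{l\ge0}\alpha_l\le3$.*

**Proof:** Let $f$ be supported in $\{\rho\le2l+2\}$. Apply Lemma 1 with
$$\bar\rho=\min\{\rho,2l+4\},\qquad \psi=\exp\frac{\bar\rho^2}{50(l+2)},\qquad \theta=\frac{3\bar\rho}{50(l+2)}\le\frac17 .$$
This choice is admissible because $|\bar\rho_x^2-\bar\rho_{x'}^2|\le2\bar\rho_x+1\le3\bar\rho_x$ for adjacent $x,x'$. On the supports of $f$, $Tf$ and $T^2f$, we have $\psi=g_{l+1}$. Moreover,
$$1+4\theta^2\le\exp\frac{\rho^2}{50(l+1)(l+2)}=\frac{g_l}{g_{l+1}} .$$
Consequently,
$$\|(I-T^2)f\|^2_{g_{l+1}}+\tfrac12\|Tf\|^2_{g_{l+1}}\le\|f\|^2_{g_l}.\tag{2}$$

Take $f=(I-T^2)^ly$ and sum over $l$. This gives $\sum_l\alpha_l\le2\exp(1/50)<3$. Next take $f=v^{(l)}$, with $l+1$ in place of $l$ in (2). This gives $\alpha_{l+1}\le\alpha_l$. $\Box$

**Theorem 1.** *For every nonnegative partition of unity, all data and all $k\ge0$, the format (1) satisfies*
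$$|y^Tr^{(k)}|^2\le\alpha_kV_k,\qquad\text{where}\quad V_k=\sum_iw_i\exp\Bigl(-\frac{\rho_i^2}{50(k+2)}\Bigr)|e_i^{(0)}|^2 .$$
*In particular,*
$$\sum_{j\in J}|r_j^{(k)}|^2\le\frac{3V_k}{k+1}.$$

**Proof:** Since $T$ is self-adjoint,
$$y^Tr^{(k)}=\langle v^{(k)},e^{(0)}\rangle.\tag{3}$$
The first claim is the Cauchy–Schwarz inequality with weight $g_{k+1}$. Lemma 2 gives $\alpha_k\le3/(k+1)$ for every $y$. Maximizing over $y$ proves the second claim. $\Box$

**Remark 1.** Theorem 1 implies the convergence theorem of Ref. [3]. Indeed, $r^{(k)}=(I-A\Lambda A^T)^kr^{(0)}$ tends to zero, and this matrix is symmetric, so the decay is geometric. Hence the increments $P^{(k+1)}-P^{(k)}=-\Lambda A^Tr^{(k)}$ are summable.

From now on, the $B_i$, $i\in\mathbb Z^d$, are tensor-product B-splines of degree $p\ge1$ in each variable, with arbitrary knots. A *cell* is a product of knot intervals, with endpoints assigned so that the cells partition the domain. Put $\Gamma=\{0,\dots,p\}^d$. We label the cells by $K\in\mathbb Z^d$ so that only the $B_i$ with $i\in K+\Gamma$ can be nonzero on cell $K$. We write $j\in K$ when $t_j$ lies in this cell, and $|\cdot|$ for the maximum norm on $\mathbb R^d$.

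Fix $\mu\in(0,1]$. A cell $K$ is *regular* if
$$\sum_{j\in K}(Au)_j^2\ge\mu\sum_{j\in K}\sum_ia_{ji}u_i^2\quad\text{for all }u,\tag{4}$$
and *deficient* otherwise. Empty cells are regular. We use two conditions, in which $0\le s\le d$.

* **(H1)** Every cell contains at most $N$ parameters.
* **(H2)** For all $x\in\mathbb Z^d$ and $R\ge1$, at most $bR^s$ deficient cells satisfy $|K-x|\le R$.

Condition (H2) always holds with $s=d$ and $b=3^d$. In this section, $C$ and $c$ denote positive constants depending only on $p,d,\mu,b,s$.

Let $\beta(x)$ be the distance from $x\in\mathbb Z^d$ to the nearest label of a deficient cell, or $\infty$ if there is none. Let $G$ be the set of control indices with $\beta(i)>p$. A function on $\mathbb Z^d$ defines a weight on the graph if each data vertex is placed at the label of its cell. Adjacent vertices are then at most $p$ apart.

**Lemma 3.** *If $\log\psi$ is Lipschitz on $\mathbb Z^d$ with constant $1/(7p)$, then every control vector $u$ satisfies*
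$$\|Tu\|_\psi^2\ge\tfrac67\mu\,\|1_Gu\|_\psi^2 .$$

**Proof:** Multiply (4) by $\psi(K)$ and sum over the regular cells. If $i\in G$, $j\in K$ and $a_{ji}>0$, then $K$ is regular and $\psi(K)\ge\frac67\psi(i)$. $\Box$

We can now prove the main estimate.

**Theorem 2.** *Assume (H1) and (H2). For every cell $K$ and every $k\ge1$, the format (1) satisfies*
$$\Bigl(\sum_{j\in K}|r_j^{(k)}|^2\Bigr)^{1/2}\le C\sqrt N\,E\;k^{(s-2)/4}\exp\bigl(-c\min\{k,\beta(K)\}\bigr).\tag{5}$$
*Moreover, for every $j$,*
$$\sum_{k\ge1}k^{-s/2}|r_j^{(k)}|^2\le CNE^2 .\tag{6}$$

**Proof:** We proceed in three steps. Fix $k$ and a nonempty cell $K$. Let $J$ be its set of data indices, and put $\gamma=\mu/(14p)$.

*Step 1: weights that grow away from the deficient cells.* For $l\ge0$, define
$$\eta(x)=\exp\frac{\gamma|x-K|}{2\sqrt k},\qquad \psi_l=\eta\,\exp\bigl(\gamma\min\{(\beta-2p)_+,\,l\}\bigr).$$
The second factor of $\psi_l$ equals one at a control vertex outside $G$ and at all its neighbors. So Lemma 1 applies with $\theta=\mu/(28\sqrt k)$ at control vertices outside $G$, and with $\theta=\mu/(28\sqrt k)+\mu/14$ at all other vertices. At control vertices, $4\theta^2\le\frac1k+\frac{2\mu}{49}1_G$.

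Since $\frac37-\frac2{49}\ge\frac13$, Lemmas 1 and 3 give
$$\|(I-M)u\|^2_{\psi_{l+1}}\le\sum_iw_i\psi_{l+1}(i)\Bigl(1+\frac1k-\frac\mu31_G(i)\Bigr)u_i^2\le\Bigl(1+\frac1k\Bigr)\|u\|^2_{\psi_l}.\tag{7}$$
For the last inequality, note that $\psi_{l+1}(i)=\psi_l(i)$ outside $G$. On $G$, we have $\psi_{l+1}\le\exp(\gamma)\psi_l$, together with
$$1+\tfrac1k-\tfrac\mu3\le(1+\tfrac1k)(1-\tfrac\mu6),\qquad (1-\tfrac\mu6)\exp\gamma\le1 .$$

Let $h=\lfloor k/2\rfloor$. Because $|i-K|\le p\rho_i$ and $h+2\le3k$,
$$\log\eta(i)\le\frac{\rho_i}{\sqrt k}\le\frac{\rho_i^2}{50(h+2)}+C.$$
Applying (7) $k-h$ times, we obtain
$$\|v^{(k)}\|^2_{\psi_{k-h}}\le3\|v^{(h)}\|_\eta^2\le C\alpha_h.\tag{8}$$

*Step 2: the algebraic rate.* With $K'$ running over the deficient cells,
$$\frac1{\psi_{k-h}(i)}\le\frac1{\eta(i)}\Bigl(\exp(-\gamma k/2)+C\sum_{K'}\exp(-\gamma|i-K'|)\Bigr).$$
Also, $\eta(i)^{-1}\le\eta(K')^{-1}\exp(\gamma|i-K'|/2)$. Summing over $i$ gives
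$$\sum_i\frac1{\psi_{k-h}(i)}\le Ck^{d/2}\exp(-\gamma k/2)+C\sum_{K'}\frac1{\eta(K')}\le Ck^{s/2}.$$
The last sum was estimated by applying (H2) to shells of width $\sqrt k$ around $K$.

By (H1), $w_i\le(p+1)^dN$. So (3), (8) and the Cauchy–Schwarz inequality yield
$$|y^Tr^{(k)}|^2\le CNE^2k^{s/2}\alpha_{\lfloor k/2\rfloor}.$$
Taking $y$ to be the $j$th coordinate vector and using $\sum_l\alpha_l\le3$ proves (6). Using $\alpha_h\le3/(h+1)$ and maximizing over $y$ proves (5) without its exponential factor.

*Step 3: the exponential factor.* Let $\tau$ be the largest integer with $\tau\le k/2$ and $p(\tau+2)<\beta(K)$. Then
$$\tau\ge\frac{\min\{k,\beta(K)\}}{2p}-3 .$$
If $\tau\le0$, Step 2 already gives (5).

Otherwise, for $k-\tau\le l\le k$, let $u^{(l)}$ be the restriction of $e^{(l)}$ to the indices with $|i-K|\le p(k-l+1)$. These indices belong to $G$. Since $M_{ii'}=0$ for $|i-i'|>p$, the vector $u^{(l+1)}$ is a restriction of $(I-M)u^{(l)}$. Lemmas 1 and 3, with $\psi(x)=\exp(-\gamma|x-K|)$ and $\theta=\mu/14$, give
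$$\|u^{(l+1)}\|_\psi^2\le(1-\mu/3)\|u^{(l)}\|_\psi^2 .$$
By Lemma 3 and Step 2, applied to every cell at time $k-\tau\in[k/2,k]$,
$$\|u^{(k-\tau)}\|_\psi^2\le C\|r^{(k-\tau)}\|_\psi^2\le CNE^2k^{s/2-1}.$$
Finally, Jensen's inequality gives $\sum_{j\in K}|r_j^{(k)}|^2\le C\|u^{(k)}\|_\psi^2$. These three estimates prove (5). $\Box$

**Remark 2.** Suppose that the knots are uniform and every cell carries the same tensor grid, with at least $p+1$ parameters in each direction. Delete the parameters lying in a bounded number of convex holes. The intact cells are regular for some $\mu$ depending only on the grid pattern and $p$. So every deficient cell meets the boundary of a hole. The boundary of a convex set meets $O(R^{d-1})$ cells in a cube of radius $R$, and hence (H2) holds with $s=d-1$.

For an image with such holes, the error is therefore $O(Ek^{-1/4})$ at every remaining pixel, whatever the size of the image and however the holes cut the cells. By (5), the slowly converging part is concentrated near the edges of the holes.

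For $s=2$, the bound (5) need not tend to zero, but (6) gives uniform convergence after averaging. Define
$$\bar P^{(k)}=\Bigl(\sum_{l=1}^k\frac1l\Bigr)^{-1}\sum_{l=1}^k\frac{P^{(l)}}l.\tag{9}$$
For curves, we also consider Brakhage's $\nu$-method with $\nu=\frac12$ [8, Ch. 6]. Starting from $\hat P^{(-1)}=\hat P^{(0)}=P^{(0)}$, it reads
$$\hat P^{(k+1)}=\hat P^{(k)}+\frac{2k-1}{2k+3}\bigl(\hat P^{(k)}-\hat P^{(k-1)}\bigr)+\frac{8k+4}{2k+3}\Lambda A^T(Q-A\hat P^{(k)}).\tag{10}$$

**Theorem 3.** *Assume (H1), and let $k\ge2$.*

*(i) If (H2) holds with $s=2$, as it does for every patch, then $\|A(\bar P^{(k)}-P^*)\|_\infty\le CE\sqrt{N/\log k}$.*

*(ii) If $d=1$, then $\|A(\hat P^{(k)}-P^*)\|_\infty\le CE\sqrt{N/k}$.*

**Proof:** Part (i) follows from (6) by Jensen's inequality.

For (ii), the three-term recurrence for $\sin((2k+1)\xi)$ shows that $\hat P^{(k)}-P^*=\pi_k(M)e^{(0)}$. Here $\pi_k$ is the polynomial of degree $k$ with
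$$\pi_k(\sin^2\xi)=\frac{\sin((2k+1)\xi)}{(2k+1)\sin\xi}.$$
Thus $\lambda\pi_k(\lambda)^2\le(2k+1)^{-2}$ on $[0,1]$, and $\|A\pi_k(M)u\|\le\|u\|/(2k+1)$ for every $u$.

The error at $j\in K$ is unchanged if $e^{(0)}$ is replaced by its restriction $u$ to $|i-K|\le p(k+1)$. For this restriction, $\|u\|^2\le CNkE^2$. $\Box$

## 3. Examples

The examples in this section have uniform knots. We take $B_i(t)=\prod_\nu B(t_\nu-i_\nu)$, where $B$ is the centered cardinal B-spline of degree $p$, and $t_\nu$ denotes a coordinate of $t$. Write
$$S_u=\sum_iu_iB_i,\qquad \chi_i=(-1)^{i_1+\dots+i_d},\qquad q=(p+1)^d .$$
Constants now depend only on $p$ and $d$.

We first work with periodic splines, indexed by $\mathbb T=(\mathbb Z/2R\mathbb Z)^d$ with $R>p$. On $\mathbb T$, the symbol $|i|$ is the distance from $0$. For a positive function $\phi$, put
$$D_\phi(v)=\sum_{i\sim i'}\phi_i^2(v_i-v_{i'})^2,$$
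where the sum is over ordered pairs of lattice neighbors. The next lemma places parameters at zeros of a spline $S_z$, so that the fitting energy controls $D_\phi$.

**Lemma 4.** *There is $\varepsilon_0>0$ with the following property. Suppose that $|\phi_i/\phi_K-1|\le\varepsilon_0$ whenever $i\in K+\Gamma$, and that $\phi=1$ if $d=1$. Then there are a vector $z$ and a periodic parameter set, with fewer than $q$ parameters per cell and at least one in cell $0$, whose collocation matrix $A_0$ has column sums in $[c,C]$ and satisfies*
$$A_0z=0,\qquad \tfrac12\phi\le\chi z\le\tfrac32\phi,\qquad D_\phi(v)\le C\|A_0(zv)\|^2\quad\text{for all }v.\tag{11}$$
*Products of vectors are entrywise. For $\phi=1$, both $z$ and the parameters have period two and are independent of $R$.*

**Proof:** *The case $d=1$.* Take $z=\chi$, and let the parameters be the half-integers. Then $A_0$ is a convolution with column sums one. By Poisson summation, its symbol for $0<\xi<2\pi$ is, up to a factor of modulus one,
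$$\bigl(2\sin(\xi/2)\bigr)^{p+1}F(\xi),\qquad F(\xi)=\sum_{l\in\mathbb Z}\frac{(-1)^{lp}}{(\xi+2\pi l)^{p+1}} .$$
Pairing $l$ with $-l-1$ shows that $F(\pi)=0$ and
$$F'(\xi)=-(p+1)\sum_{l\ge0}(-1)^{lp}\Bigl[(2\pi l+\xi)^{-p-2}+(2\pi l+2\pi-\xi)^{-p-2}\Bigr].$$
The brackets are positive and strictly decreasing in $l$, so $F'<0$. The symbol equals one at $\xi=0$, and so its only zero is a simple zero at $\pi$. Parseval's identity now gives $\|A_0u\|^2\ge c\sum_i(u_i+u_{i+1})^2$, which proves (11).

*The case $d\ge2$.* Let $U$ be the polynomial piece of the Euler spline $\sum_l(-1)^lB(x-l)$ on $[\frac{p-1}2,\frac{p+1}2]$. The pieces of this spline have exact degree $p$, and the spline has simple zeros at the half-integers [12]. So $U$ has a simple zero $\zeta$ in this closed interval.

On cell $0$, the spline $S_\chi$ equals $\Phi(t)=U(t_1)\cdots U(t_d)$. Choose an interior point $t^\circ$ of the cell such that $\partial_1\Phi(t^\circ)\ne0$ and $\delta=\Phi(t^\circ)$ satisfies $0<|\delta|\le\frac12$.

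The polynomial $\Phi-\delta$ is irreducible. To see this, expand it in powers of $t_d-\zeta$. The constant coefficient is the unit $-\delta$. All other coefficients are divisible by $t_1-\zeta$, and the leading one is not divisible by $(t_1-\zeta)^2$. Eisenstein's criterion therefore applies to the reversed polynomial.

Near $t^\circ$, the zeros of $\Phi-\delta$ form a graph $Z$ over an open set in $(t_2,\dots,t_d)$, and $\partial_1\Phi\ne0$ on $Z$. Every polynomial vanishing on $Z$ is divisible by $\Phi-\delta$. Otherwise, eliminating $t_1$ would give a nonzero polynomial in $t_2,\dots,t_d$ that vanishes on an open set. If the polynomial has degree at most $p$ in each variable, the quotient is constant. Hence there are $q-1$ points of $Z$ whose $(q-1)\times q$ collocation matrix has kernel spanned by $(\chi_i-\delta)_{i\in\Gamma}$.

Put $z=\phi(\chi-\delta)$, and consider a cell $K$ with $\chi_K=1$. The vector $(z_{K+i}/\phi_K)_{i\in\Gamma}$ is within $O(\varepsilon_0)$ of that kernel vector. By the implicit function theorem, the translates of the $q-1$ points can be moved by $O(\varepsilon_0)$ to zeros of $S_z$. Take these as the parameters of cell $K$. For small $\varepsilon_0$, they stay in a fixed compact part of the open cell, and the $q-1$ singular values stay bounded below. Thus,
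$$\min_{\lambda\in\mathbb R}\sum_{i\in K+\Gamma}z_i^2(v_i-\lambda)^2\le C\sum_{j\in K}\bigl(A_0(zv)\bigr)_j^2.\tag{12}$$
The cells with $\chi_K=-1$ are left empty.

Let $i'$ be obtained by raising one coordinate of $i$ by one. Both indices lie in $K+\Gamma$ when $K=i$, and also when $K$ is obtained by lowering a different coordinate of $i$ by one. One of these two cells has $\chi_K=1$. Summing (12) therefore gives (11). The same covering bounds the column sums from below, and they are at most $q^2$. $\Box$

Define $\omega(R)=R$ for $d=1$, $\omega(R)=\log R$ for $d=2$, and $\omega(R)=1$ for $d\ge3$. Fix $L=L(p,d)\ge1$ so large that
$$\phi_i=\Bigl(\frac R{L+|i|}\Bigr)^{(d-1)/2}\tag{13}$$
satisfies the hypothesis of Lemma 4 for every $R$.

**Lemma 5.** *(i) For the weight (13) and every $v$ on $\mathbb T$,*
$$\sum_i\phi_i^2(v_i-v_0)^2\le CR^2D_\phi(v).$$

*(ii) If $R\ge2$ and a function $v$ on $\mathbb Z^d$ vanishes for $|i|>2R$, then $\|v\|_\infty^2\le C\omega(R)D_1(v)$.*

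**Proof:** Join $0$ to each $i$ by a coordinatewise monotone lattice path within distance one of the segment $[0,i]$. For $|i|=n$, this path has at most $dn$ edges. If it passes through $x\ne0$, then $|x|\le n$ and $\bigl|i-nx/|x|\bigr|\le2n/|x|$. So at most $C\bigl(n/(1+|x|)\bigr)^{d-1}$ of the paths with $|i|=n$ pass through any given $x$.

For (i), bound $(v_i-v_0)^2$ by $dn$ times the sum of squared differences along the path. After summation over $i$, an edge at $x$ has coefficient at most
$$C\sum_{n=1}^R\Bigl(\frac Rn\Bigr)^{d-1}n\Bigl(\frac n{1+|x|}\Bigr)^{d-1}\le CR^2\phi_x^2 .$$

For (ii), let $|x_0|\le2R$, and translate the paths with $|i|=5R$ so that they start at $x_0$. They end where $v=0$. Averaging over them gives
$$|v_{x_0}|\le C\sum_{|x|\le5R}\ \sum_{x'\sim x}(1+|x|)^{1-d}\,|v_{x_0+x}-v_{x_0+x'}| .$$
Now apply the Cauchy–Schwarz inequality and the bound $\sum_{|x|\le5R}(1+|x|)^{2-2d}\le C\omega(R)$. $\Box$

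Both examples use the following construction. Given $N\ge q$, repeat each parameter of Lemma 4 exactly $\lfloor(N-1)/(q-1)\rfloor\ge cN$ times. Then add one parameter $t_*$ in cell $0$ with $|S_z(t_*)|=\sigma$. Any $\sigma\in(0,c_0\phi_0]$ can be prescribed, for a suitable constant $c_0>0$. Indeed, $S_z$ has a zero in this cell, and by equivalence of norms the supremum of $|S_z|$ there exceeds $c_0\phi_0$.

The resulting matrix $A$ satisfies (H1), and $cN\le w_i\le CN$. The vector $Az$ is supported at $t_*$. For $u=zv$,
$$ND_\phi(v)\le C\|Au\|^2,\qquad \sigma|v_0|\le C\|Au\|.\tag{14}$$
The first inequality follows from (11). The second follows from the first and
$$\sigma|v_0|\le|S_u(t_*)|+\max_{i\in\Gamma}|z_i|\,|v_i-v_0|\le\|Au\|+CD_\phi(v)^{1/2}.$$

**Theorem 4.** *Let $s\in\{1,\dots,d\}$, $N\ge q$ and $k\ge\max\{k_0,N^2\}$, where $k_0=k_0(p,d)$. There is a fitting problem with uniform knots and singular $A^TA$, satisfying (H1) and (H2) with $b=3^s$ for every $\mu$, such that $P^{(0)}=0$, $Q=AP^*$, $\|P^*\|_\infty=1$, and*
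$$\|r^{(k)}\|_\infty\ge c\sqrt N\,k^{(s-2)/4}.$$

**Proof:** First let $s=d$. Use the weight (13) with $R=\lfloor\varepsilon\sqrt k\rfloor$, where $\varepsilon\in(0,1)$ is fixed below. Until then, constants do not depend on $\varepsilon$. The number $k_0$ is chosen afterwards, so that $R>L+p$.

We have $\phi\ge c$ and $\sum_i\phi_i^2\le CR^d$. So $\|z\|^2$, $\|\chi\|^2$ and $\langle\chi,z\rangle$ all lie between $cNR^d$ and $CNR^d$. Choose $\sigma=\|z\|/\sqrt k$. Since $N\le\sqrt k$, we have $\sigma^2\le C\varepsilon R^{d-1}$. Thus $\sigma\le c_0\phi_0$ for small $\varepsilon$.

For $u=zv$, Lemma 5(i) and (14) give
$$\|u-v_0z\|\le CR\|Au\|,\qquad \|v_0z\|\le C\sqrt k\,\|Au\| .$$
Also, $\langle u,Mu\rangle=\|Au\|^2$ and $\|Az\|^2=\|z\|^2/k$. By the minimax principle, the two smallest eigenvalues of $M$ satisfy
$$\frac ck\le\lambda_1\le\frac1k,\qquad \lambda_2\ge\frac c{\varepsilon^2k}.$$
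For the second bound we used the subspace $\{u_0=0\}$.

Let $f$ be a unit eigenvector for $\lambda_1$, with $\kappa=\langle f,z\rangle/\|z\|\ge0$. Then $(1-\kappa^2)\lambda_2\le1/k$, so $f$ is within $C\varepsilon$ of $z/\|z\|$. For small $\varepsilon$, it follows that $\kappa\ge\frac12$ and $\langle\chi,f\rangle\ge c\|\chi\|$. Because $Az$ is supported at $t_*$,
$$\sigma|S_f(t_*)|=\langle Az,Af\rangle=\lambda_1\kappa\|z\|,\qquad\text{and hence}\qquad |S_f(t_*)|\ge\frac c{\sqrt k}.$$

Take $P^*=-\chi$, $Q=AP^*$ and $P^{(0)}=0$, so that $e^{(0)}=\chi$. Split $\chi$ into its component along $f$ and the orthogonal remainder. The error at $t_*$ after $k$ steps then has modulus at least
$$\frac{\|\chi\|}{\sqrt k}\Bigl(c\,(1-1/k)^k-\sup_{x\ge c/\varepsilon^2}\sqrt x\exp(-x)\Bigr).$$
Fix $\varepsilon$ so small that the bracket is bounded below by a positive constant for all $k\ge2$. The error is then at least $c\sqrt N\,k^{(d-2)/4}$.

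To obtain a nonperiodic problem, extend the example periodically and keep only the cells with $|K|\le p(k+2)$. The other cells do not influence the value at $t_*$ during $k$ steps. Add one parameter in the interior of a remote cell, again with $Q=AP^*$. Its $q$ columns are proportional, so $A^TA$ is singular. The error at $t_*$ is unchanged.

Finally, let $s<d$. Append fixed values of the last $d-s$ coordinates to the parameters of the $s$-variate example, and take control points independent of the last $d-s$ indices. The additional B-spline factors sum to one and cancel against $\Lambda$, so (1) produces the same fitted values. The matrix $A^TA$ remains singular. All nonempty cells lie in an $s$-dimensional slice, which gives (H2). $\Box$

In particular, a solid can reach values of order $k^{1/4}$ at step $k$, although the data are bounded by one and can be fitted exactly.

The second example concerns arbitrary deterministic methods. We say that a method has *range* $n$ if its output value at a parameter in cell $K$ uses the data values $Q_j$ only from cells $K'$ with $|K'-K|\le n$. It may be nonlinear, and it may use all knots, all parameters, $P^{(0)}$ and $E$. After $k$ steps, the formats (1), (9) and (10) have range $pk$.

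**Theorem 5.** *Let $N\ge q$ and $k\ge2$. For every method of range $pk$, there is a fitting problem with uniform knots and singular $A^TA$ for which the following hold. It satisfies (H1), has $P^{(0)}=0$, and has a least-squares solution with $\|P^*\|_\infty=1$. At some parameter, the output differs from the least-squares fit by at least*
$$c\min\bigl\{1,\sqrt{N/\omega(k)}\bigr\}.$$

**Proof:** Let $R=pk+p+1$. In the cells with $|K|<R$, use the construction preceding Theorem 4, with
$$\phi=1,\qquad \sigma=c_0\min\bigl\{1,\sqrt{N/\omega(R)}\bigr\}.$$
Let $A_1$ be the collocation matrix of these parameters. In each cell with $|K|=R$, place a tensor grid of $q$ parameters, so that its local collocation matrix is invertible. Let $A$ be the full collocation matrix, and put $\partial=\bigcup_{|K|=R}(K+\Gamma)$.

Let $u$ minimize $\|A_1u\|$ subject to $u=z$ on $\partial$, and denote the minimum by $\kappa$. Then $\kappa\le\|A_1z\|=\sigma$. Extend $u$ by $z$ to the whole lattice, and write $u=zv$. On every cell with $|K|\ge R$, we have $S_u=S_z$. So (14), applied on a sufficiently large torus, gives
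$$ND_1(v)\le C\kappa^2,\qquad \sigma|v_0|\le C\kappa .$$
By Lemma 5(ii),
$$\|v-1\|_\infty\le C\kappa\sqrt{\omega(R)/N}\le C\kappa/\sigma .$$
It follows that $\|u\|_\infty\le C$ and $\sigma\le\sigma|v_0|+\sigma|v_0-1|\le C\kappa$. By minimality, $\langle A_1u,A_1(u-z)\rangle=0$, that is, $\kappa^2=S_u(t_*)S_z(t_*)$. Therefore,
$$|S_u(t_*)|=\kappa^2/\sigma\ge c\sigma .$$

Minimality also shows that $A^TAu$ is supported on $\partial$. Every coordinate vector indexed in $\partial$ is a combination of the rows belonging to one outer cell. Hence there is a data vector $Q$, supported in the cells with $|K|=R$, such that $A^TQ=A^TAu$.

The data $Q$ and $-Q$ have the least-squares solutions $u$ and $-u$. Both data vectors vanish within distance $pk$ of cell $0$, so the method returns the same value at $t_*$ for both. For one of them, its error is at least $|S_u(t_*)|$.

Divide $Q$ and $u$ by $\|u\|_\infty$, and note that $\omega(R)\le C\omega(k)$. To make $A^TA$ singular, add to both problems a parameter in the interior of a remote cell, with zero data value and zero control points. $\Box$

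**Remark 3.** Returning the initial spline gives an error of at most $E$. Together with Theorem 3, this shows that the order in Theorem 5 is attained in every dimension, for all $N\ge q$ and $k\ge2$.

## 4. Conclusions

We have strengthened the convergence theorem for singular LSPIA to a pointwise estimate whose constant involves neither the size nor the spectrum of the system. For tensor-product B-splines under (H1) and (H2), the error is $O(\sqrt N\,E\,k^{(s-2)/4})$. This order is sharp for integer $s\ge1$, $N\ge(p+1)^d$ and large $k$. Among methods with the range of $k$ LSPIA steps, the best worst-case error under (H1) alone has order $E\min\{1,\sqrt{N/\omega(k)}\}$, again for $N\ge(p+1)^d$.

These estimates concern the fitted values at the data parameters, and they do not describe the spline inside a hole. They are relative to the initial control point error $E$, which can itself be large for noisy, ill-conditioned data.
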